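\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\dd}{\,{\rm d}}

\begin{document}

\title{The Storage Exponent of Non-Fickian Flows: An Incremental SVD Method Without the Low-Rank Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time stepping for non-Fickian flows has to carry the history of the solution. The incremental SVD compresses this history without using the form of the memory kernel, but its efficiency has rested on the assumption that the solution has low rank. We remove this assumption and determine the optimal storage up to logarithmic factors. We treat the linear equation with Lipschitz coefficients on a convex polytope in dimension $d=2,3$, with arbitrary $L^2$ sources. The kernel $K(t,s)$ may be weakly singular, is only measurable in $t$, and has H\"older smoothness $\nu\ge0$ in $s$ off the diagonal. A multilevel variant of the incremental SVD reaches accuracy $\varepsilon$ in $L^2(0,T;H^{2-r})$, $r=1,2$, while storing $\mathcal O(\varepsilon^{-p})$ numbers, where
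\[
p=\max\{d/r,\ (d+2)/(r+2\nu+1)\}.
\]
A power of $\log(1/\varepsilon)$ appears when the two entries coincide. If the memory operator is of second order, every one-pass method needs $c\varepsilon^{-p}$ bits for some kernel of the class, even if it is designed for that kernel. For linear methods that do not look ahead at the kernel, the optimal exponent has $2\nu$ in place of $2\nu+1$. For example, for bounded measurable kernels in three dimensions and $m$ spatial unknowns, our method keeps the finite element accuracy in the energy norm with $\mathcal O(m)$ numbers, whereas those linear methods need $cm^{5/3}$.
\end{abstract}

\section{Introduction}
Transport in a heterogeneous porous medium depends on its own past. A standard model of this non-Fickian behavior \cite{Ewing} asks for $u=u(x,t)$ with
\begin{subequations}\label{pde}
\begin{align}
u_t+\mathcal Au+\int_0^tK(t,s)\mathcal Bu(s)\dd s&=f&&\text{in }\Omega\times(0,T],\\
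u&=0&&\text{on }\partial\Omega\times(0,T],\\
u(\cdot,0)&=u_0&&\text{in }\Omega.
\end{align}
\end{subequations}
Throughout, $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polytope, time is scaled so that $T=1$, and
\[
\mathcal A=-\sum_{i,j}\partial_i(a_{ij}\partial_j)+a,\qquad
\mathcal B=-\sum_{i,j}\partial_i(b_{ij}\partial_j)+\sum_ib_i\partial_i+b .
\]
The coefficients are Lipschitz functions of $x$, the matrix $(a_{ij})$ is symmetric and uniformly positive definite, and $a\ge0$. We do not require $\mathcal B$ to be symmetric, to be small, or to commute with $\mathcal A$.

With $m$ spatial unknowns and $N$ time steps, a direct discretization stores $mN$ numbers. Most remedies exploit the kernel. They include fast and oblivious convolution quadrature \cite{SLL}, sums of exponentials \cite{JZZZ,YZ}, and interval clustering and $\mathcal H^2$-matrices \cite{McLean,DES}. These methods keep a polylogarithmic number of vectors of length $m$, provided the kernel is very smooth off the diagonal or well approximated by exponentials. Sparse quadrature \cite{ST} uses the temporal smoothness of the integrand. Reduced spatial resolution of the memory term appears in two-grid methods \cite{WH} and in the coarse-grained memory variables of seismology \cite{Day}. For lower bounds on the size of linear recurrences that approximate one scalar kernel, see for instance \cite{Song}.

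Chen, Zhang and Zuo \cite{CZZ} proposed to leave the kernel alone and to compress the solution by the incremental singular value decomposition (SVD) \cite{Brand,Zhang}. One algorithm then serves all kernels. If the snapshots have numerical rank $R$, it stores $\mathcal O((m+N)R)$ numbers and performs $\mathcal O(mNR+RN^2)$ operations. That $R$ is small is an assumption, both in \cite{CZZ} and in its sequel \cite{CZZ2}. For general sources it is false, since $R$ can grow like a power of $m$ (Remark~\ref{rem:rank}). This raises three questions. Can the history be compressed when the kernel is rough and the rank is large? How much storage does it cost to ignore the form of the kernel? Does the SVD achieve anything that a fixed linear summary of the history cannot?

In this paper we answer these questions for data with $\|u_0\|_{H^1}+\|f\|_{L^2(L^2)}\le1$ and for the classes $\mathbb K^\nu$ of weakly singular kernels with smoothness $\nu\ge0$ in $s$ (Assumption~\ref{A}). The error $\varepsilon$ is measured in $L^2(0,1;H^\sigma(\Omega))$. Set
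\begin{equation}\label{exponent}
\sigma\in\{0,1\},\qquad r=2-\sigma,\qquad p(\gamma)=\max\Big\{\frac dr,\ \frac{d+2}{r+2\gamma}\Big\}.
\end{equation}
One vector of linear finite elements at this accuracy has $m\simeq\varepsilon^{-d/r}$ entries. Up to logarithmic factors, which are specified in Theorems~\ref{thm:upper} and~\ref{thm:lower}, we prove the following. The lower bounds assume that the principal symbol of $\mathcal B$ does not vanish identically.
\begin{itemize}
\item[(1)] A multilevel incremental SVD needs storage $\varepsilon^{-p(\nu+1/2)}$, whatever the rank of the solution. Its compression step never evaluates the kernel.
\item[(2)] In the worst case over $\mathbb K^\nu$, no one-pass method does better, even with full advance knowledge of the kernel and unlimited work.
\item[(3)] For linear one-pass methods that do not look ahead at the kernel, the optimal storage is $\varepsilon^{-p(\nu)}$.
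\end{itemize}
Thus ignoring the form of the kernel does not change the exponent, and the nonlinearity of the SVD is worth exactly half a derivative of the kernel. Table~\ref{tab} lists some consequences.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
$d$&error norm&our method, $\nu=0$&linear methods as in (3), $\nu=0$&our storage is $\mathcal O(m)$ for\\\hline
3&$L^2(H^1)$&$m$&$m^{5/3}$&$\nu\ge0$\\
2&$L^2(H^1)$&$m\log^3m$&$m^{2}$&$\nu>0$\\
3&$L^2(L^2)$&$m^{10/9}$&$m^{5/3}$&$\nu>1/6$\\
2&$L^2(L^2)$&$m^{4/3}$&$m^{2}$&$\nu>1/2$\\\hline
\end{tabular}
\caption{Storage at the accuracy of linear elements with $m$ unknowns. For second-order $\mathcal B$, all powers of $m$ are sharp. The fourth column is the size of the uncompressed history.}\label{tab}
\end{table}

The starting point is that the memory term tests the history against one scalar function of time, namely $K(t,\cdot)$. The snapshot matrix $X$ therefore has to be accurate only in the \emph{spectral} norm. In that norm every matrix lies within $\rho^{-1/2}\|X\|_F$ of a matrix of rank $\rho$. This slow rate suffices after the history is split into mesh levels: parabolic regularity makes the fine levels small, and large ranks are cheap on the coarse levels.

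Several tools are borrowed. The streaming factorization in Section~\ref{sec:isvd} is a block version of the online principal component analysis of Boutsidis, Garber, Karnin and Liberty \cite{BGKL}, with Liberty's Frequent Directions sketch \cite{Liberty}; see also \cite{KL}. The partition of the time triangle is the usual one from \cite{McLean,DES}. Subtracting a piecewise polynomial part and distributing a budget over levels are classical devices of Monte Carlo integration \cite{Bakhvalov,Heinrich}. There the rate $\rho^{-1/2}$ comes from random sampling, while here it is deterministic. The lower bounds use standard arguments from the theory of widths \cite{DHM,Pinkus}.

Section~\ref{sec:fem} introduces the finite element schemes. Section~\ref{sec:isvd} describes the incremental SVD, and Section~\ref{sec:method} applies it to \eqref{pde}. Section~\ref{sec:error} contains the error and storage estimates, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:CN} treats the Crank--Nicolson scheme for smooth solutions.

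\section{The finite element method}\label{sec:fem}
We write $\|\cdot\|_i$ for the norm of $H^i(\Omega)$, with $\|\cdot\|=\|\cdot\|_0$, and $\tn\cdot_i$ for the norm of $L^2(0,1;H^i(\Omega))$. The bilinear forms of $\mathcal A$ and $\mathcal B$ are $\mathscr A$ and $\mathscr B$, and $\mathcal Kw(t)=\int_0^tK(t,s)w(s)\dd s$. Fix $0\le\alpha<1$, $M>0$ and $\nu\ge0$, and let $q=\max\{0,\lceil\nu\rceil-1\}$.

\begin{assumption}\label{A}
The kernel belongs to the class $\mathbb K^\nu$ of measurable functions with $|K(t,s)|\le M(t-s)^{-\alpha}$ which, if $\nu>0$, are $q$ times differentiable in $s$ and satisfy
\[
|\partial_s^qK(t,s)-\partial_s^qK(t,s')|\le M(s-s')^{\nu-q}(t-s)^{-\alpha-\nu},\qquad 0<s'<s<t<1.
\]
\end{assumption}

\begin{example}
The kernels $\log(1+t-s)$ and $e^{-\lambda(t-s)}(t-s)^{-\alpha}$ belong to every $\mathbb K^\nu$, for a suitable $M$. So does the variable-order kernel $(t-s)^{-\beta(t)}/\Gamma(1-\beta(t))$ for any measurable $\beta$ with values in $[0,\alpha]$. This covers the three test kernels of \cite{CZZ}. The class $\mathbb K^0$ also allows a measurable order $\beta(t,s)$, and it contains every measurable kernel bounded by $M$.
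\end{example}

Convexity and the Lipschitz coefficients give $\|v\|_2\le C\|\mathcal Av\|$ and $\|\mathcal Bv\|+\|\mathcal B^*v\|\le C\|v\|_2$ on $H^2\cap H_0^1$. By Young's inequality,
\begin{equation}\label{young}
\tn{e^{-\beta t}\mathcal Kw}_i\le C\beta^{\alpha-1}\tn{e^{-\beta t}w}_i,\qquad\beta>0.
\end{equation}
Maximal $L^2$ regularity for $\partial_t+\mathcal A$ holds with the weight $e^{-\beta t}$, uniformly in $\beta$. For large $\beta$, a contraction argument therefore gives a unique solution of \eqref{pde}, and
\begin{equation}\label{reg}
\tn u_2+\tn{u_t}_0+\sup_t\|u(t)\|_1\le C(\|u_0\|_1+\tn f_0).
\end{equation}
We call the data \emph{admissible} if $u_0\in H_0^1(\Omega)$ and $\|u_0\|_1+\tn f_0\le1$.

Let $V_0\subset\dots\subset V_J=V_h\subset H_0^1(\Omega)$ be linear finite element spaces on nested, shape-regular, quasi-uniform meshes of width comparable to $2^{-l}$. Put $h=2^{-J}$ and $m=\dim V_h\simeq h^{-d}$. Let $P_h$ and $R_h$ be the $L^2$ and Ritz projections onto $V_h$. We use their standard estimates and the inverse inequalities freely \cite{Thomee}.

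Let $\Delta t=1/N$, $t_n=n\Delta t$ and $\partial_t^+v^n=(v^n-v^{n-1})/\Delta t$, and let $\langle w\rangle_n$ be the mean of $w$ over $(t_{n-1},t_n)$. Inside $\tn\cdot_i$, a sequence $(v^n)_{n\ge1}$ stands for the step function with value $v^n$ on $[t_{n-1},t_n)$. The full-history scheme is $u_h^0=P_hu_0$ and
\begin{equation}\label{scheme}
(\partial_t^+u_h^n,v)+\mathscr A(\bar u_h^n,v)+\mathscr B(\langle\mathcal KU\rangle_n,v)=(\langle f\rangle_n,v)\qquad\forall v\in V_h,
\end{equation}
with one of the following choices of $\bar u_h^n$ and of the step function $U$:
\begin{align*}
\text{(BE)}\quad&\bar u_h^n=u_h^n,&&U=u_h^{n-1}\ \text{on }[t_{n-1},t_n),&&\Delta t=h^2;\\
\text{(CN)}\quad&\bar u_h^n=\tfrac12(u_h^n+u_h^{n-1}),&&U=\bar u_h^n\ \text{on }[t_{n-1},t_n),&&\Delta t=h.
\end{align*}
The backward Euler scheme (BE) matches the regularity \eqref{reg}, and we use it until Section~\ref{sec:CN}. Its history consists of $mN\simeq h^{-d-2}$ numbers.

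Operation counts refer to the treatment of the history. They exclude the linear solve in each step and the evaluation of integrals of $f$ and $K$. An SVD of an $a\times b$ matrix is counted as $\mathcal O(ab\min\{a,b\})$ operations.

\section{An incremental SVD with a spectral norm bound}\label{sec:isvd}
Truncation at a fixed tolerance does not control the spectral norm. If one column just below the tolerance arrives $n$ times and is always dropped, the error is about $\sqrt n$ times the tolerance. Following \cite{BGKL}, we therefore keep a small record of what has been dropped.

Fix an integer $\rho\ge1$ and a number $\mu>0$. The columns of $X\in\mathbb R^{D\times n}$ arrive one by one and are collected in blocks $X_1,X_2,\dots$ of $\rho$ columns; the last block may be shorter. We maintain a matrix $Q$ with orthonormal columns and, in factored form, a positive semidefinite matrix $G$ of rank at most $\rho$. Initially $Q$ is empty and $G=0$. The spectral and Frobenius norms are $\|\cdot\|_{\rm sp}$ and $\|\cdot\|_F$. Block $b$ is processed in four steps.

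\subsection*{Step 1: Tolerance}
Set $\theta_b=\big(\mu^2+\sum_{i\le b}\|X_i\|_F^2\big)/\rho$.

\subsection*{Step 2: Truncation of the residual}
Compute the SVD of the residual and split it as
\[
(I-QQ^\top)X_b=L_b+E_b,
\]
where $L_b$ contains the singular values larger than $\sqrt{\theta_b}$. Store $Q^\top X_b$ and the factors of $L_b$. They represent $\widetilde X_b=QQ^\top X_b+L_b=X_b-E_b$.

\subsection*{Step 3: Enlargement of the basis}
Split $G+E_bE_b^\top=Z_b+G_b'$ spectrally, where $Z_b$ contains the eigenvalues larger than $\theta_b$. Append the corresponding eigenvectors to $Q$. Earlier blocks are not changed.

\subsection*{Step 4: Shrinking the record}
Let $\tau_b$ be the $(\rho+1)$-st largest eigenvalue of $G_b'$, or $0$ if $D\le\rho$. Replace $G$ by the positive part $G_b=(G_b'-\tau_bI)_+$.

\begin{lemma}\label{lem:isvd}
The matrix $\widetilde X=[\widetilde X_1\mid\widetilde X_2\mid\cdots]$ satisfies
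\[
\|X-\widetilde X\|_{\rm sp}^2\le3(\mu^2+\|X\|_F^2)/\rho .
\]
With $\Gamma=1+\log_2(1+\|X\|_F^2/\mu^2)$, the algorithm stores at most $C(D+n)\rho\Gamma$ numbers and uses $\mathcal O(D\rho\Gamma)$ operations per column on average.
\end{lemma}

\begin{proof}
We claim that after block $b$,
\begin{equation}\label{inv}
Q^\top Q=I,\qquad G_bQ=0,\qquad\|G_b\|_{\rm sp}\le\theta_b,\qquad\|Z_b\|_{\rm sp}\le2\theta_b .
\end{equation}
Indeed, by induction the range of $G_{b-1}+E_bE_b^\top$ is orthogonal to the old columns of $Q$, and its norm is at most $2\theta_b$ because $\theta_b$ is nondecreasing. Steps 3 and 4 then give \eqref{inv}. Summing the splittings in Step 3 yields
\begin{equation}\label{gram}
\sum_{i\le b}E_iE_i^\top=\sum_{i\le b}Z_i+G_b+\sum_{i\le b}(G_i'-G_i),
\end{equation}
and all terms are positive semidefinite. The matrices $Z_1,\dots,Z_b,G_b$ have mutually orthogonal ranges, so their sum has norm at most $2\theta_b$. The matrix $G_i'-G_i$ has norm at most $\tau_i$ and trace at least $\rho\tau_i$. Taking traces in \eqref{gram} gives $\sum_{i\le b}\tau_i\le\theta_b$. Hence the left side of \eqref{gram} has norm at most $3\theta_b$. For the last block it equals $(X-\widetilde X)(X-\widetilde X)^\top$, which proves the error bound.

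Let $k_i=\operatorname{rank}L_i+\operatorname{rank}Z_i$. The trace of \eqref{gram} also gives
\[
\sum_{i\le b}k_i\theta_i\le\sum_{i\le b}\big(\|L_i\|_F^2+\|E_i\|_F^2\big)\le\rho\theta_b .
\]
For each $j\ge0$, the blocks with $2^j\le\rho\theta_i/\mu^2<2^{j+1}$ therefore contribute at most $2\rho$ to $\sum_ik_i$. At most $\Gamma$ values of $j$ occur, so $\sum_ik_i\le2\rho\Gamma$, and the storage bound follows. Each block requires products with $Q$ and two SVDs of matrices with at most $2\rho$ columns. This gives the operation count.
\end{proof}

\section{Incremental SVD method for the integro-differential equation}\label{sec:method}
From now on $\gamma=\nu+\frac12$. We first compress a single vector-valued function of time and then apply the construction on each mesh level.

\subsection{Compression on one level}\label{sec:one}
Let $z:[0,1)\to\mathbb R^D$ be constant on each of $n$ equal cells, where $n$ is a power of two. Fix real numbers $\rho\ge1$ and $\mu>0$. For $2\le k\le\log_2n$, a \emph{window} of generation $k$ is a dyadic interval $I\subset[0,1)$ of length $2^{-k}$. Its \emph{target} $I^\sharp$ is defined by
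\[
I=2^{-k}[j,j+1),\qquad I^\sharp=2^{-k}\big[j+2,\,2\lfloor j/2\rfloor+4\big)\cap[0,1).
\]
If the cells of $s<t$ are neither equal nor adjacent, then exactly one window satisfies $s\in I$ and $t\in I^\sharp$. It belongs to the first generation in which the dyadic intervals of $s$ and $t$ are neither equal nor adjacent. Consequently,
\begin{equation}\label{split}
\mathcal Kz(t)=\int_{\mathcal N(t)}K(t,s)z(s)\dd s+\sum_{I:\,t\in I^\sharp}\int_IK(t,s)z(s)\dd s,
\end{equation}
where $\mathcal N(t)$ is the part of $(0,t)$ in the current and the preceding cell. The values of $z$ on these two cells are kept. Generation $k$ receives the budget
\[
\rho^{(k)}=\big\lfloor2^{-k(1-\alpha)/(2\gamma)}\rho\big\rfloor .
\]
If $\rho^{(k)}=0$, we store nothing for its windows and put $\widehat z_I=0$. Otherwise we accumulate two objects while time passes through $I$.
\begin{itemize}
\item[(a)] The $L^2(I)$ projection $P_Iz$ onto piecewise polynomials of degree $q$ on $\rho^{(k)}$ equal subintervals.
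\item[(b)] The step function $\widetilde z_I$ obtained from Section~\ref{sec:isvd} with parameters $\rho^{(k)}$ and $2^{-k/2}\mu$. The columns of $X$ and $\widetilde X$ are $n^{-1/2}$ times the cell values of $z$ and $\widetilde z_I$ on $I$.
\end{itemize}
We then put
\[
\widehat z_I=P_Iz+(1-P_I)\widetilde z_I .
\]
The data of $I$ are deleted at the end of $I^\sharp$. Let $\widehat{\mathcal K}[z]$ be the right side of \eqref{split} with $\widehat z_I$ in place of $z$ in the integral over $I$. The reconstruction $\widehat z_I$ depends on the class parameters $\alpha$ and $\nu$, but not on $K$.

\begin{lemma}\label{lem:level}
For every $K\in\mathbb K^\nu$,
\[
\|\mathcal Kz-\widehat{\mathcal K}[z]\|_{L^2(0,1)}\le C\rho^{-\gamma}\big(\|z\|_{L^2(0,1)}+\mu\big).
\]
With $\Gamma=1+\log_2(1+\|z\|_{L^2(0,1)}^2/\mu^2)$, at most $C(D+n)\rho\Gamma$ numbers are stored at any time. The same quantity bounds the average work per cell, and the work for one mean value of $\widehat{\mathcal K}[z]$ over a subinterval of a cell.
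\end{lemma}

\begin{proof}
Let $I$ be of generation $k$ and $t\in I^\sharp$, so that $t-s\ge2^{-k}$ for $s\in I$. Suppose that $\rho^{(k)}\ge1$ and put $\phi=(1-P_I)K(t,\cdot)$. Assumption~\ref{A} and Taylor's formula give
\[
\|\phi\|_{L^2(I)}\le C2^{-k(1/2-\alpha)}(\rho^{(k)})^{-\nu}.
\]
Since $P_I$ is self-adjoint,
\[
\int_IK(t,s)(z-\widehat z_I)\dd s=\int_I\phi\,(z-\widetilde z_I)\dd s=(X-\widetilde X)y,
\]
where $y_i$ is $n^{1/2}$ times the integral of $\phi$ over the $i$-th cell of $I$. We have $|y|\le\|\phi\|_{L^2(I)}$ and $\|X\|_F=\|z\|_{L^2(I)}$. Lemma~\ref{lem:isvd} yields
\[
\Big|\int_IK(t,s)(z-\widehat z_I)\dd s\Big|\le C2^{-k(1/2-\alpha)}(1+\rho^{(k)})^{-\gamma}\big(\|z\|_{L^2(I)}+2^{-k/2}\mu\big).
\]
For $\rho^{(k)}=0$ this follows from the Cauchy--Schwarz inequality. We square, integrate over $I^\sharp$, and sum over the $2^k$ windows. Each target has length at most $2^{1-k}$, and each $t$ lies in at most two of them. The error of generation $k$ in $L^2(0,1)$ is thus at most
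\[
C2^{-k(1-\alpha)}(1+\rho^{(k)})^{-\gamma}(\|z\|_{L^2}+\mu)\le C2^{-k(1-\alpha)/2}\rho^{-\gamma}(\|z\|_{L^2}+\mu).
\]
Summation over $k$ proves the error bound.

At most four windows per generation are held at a time. By Lemma~\ref{lem:isvd}, each occupies at most $C(D+n)\rho^{(k)}(\Gamma+k)$ numbers, and $\sum_k\rho^{(k)}(\Gamma+k)\le C\rho\Gamma$. The update costs are summed in the same way. An evaluation uses each stored number a bounded number of times, because $\widetilde X$ is applied in factored form.
\end{proof}

\subsection{The multilevel scheme}
For $l<J$ let $\Pi_l:L^2(\Omega)\to V_l$ be the Cl\'ement operator based on local linear projections, with zero boundary values \cite{Clement}. Let $\Pi_J=P_h$. Then
\begin{equation}\label{clement}
\|\Pi_lv\|\le C\|v\|,\qquad\|w-\Pi_lw\|\le C4^{-l}\|w\|_2\qquad(v\in L^2,\ w\in H^2\cap H^1_0).
\end{equation}
We identify $V_l$ with $\mathbb R^D$, $D\le C2^{ld}$, through nodal values multiplied by $2^{-ld/2}$. The Euclidean norm is then uniformly equivalent to the $L^2$ norm.

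Let $\widehat u_h^n$ denote the solution to be computed and $\widehat U$ its step function as in (BE). Level $l$ sees only every $4^{J-l}$-th snapshot:
\begin{equation}\label{details}
U_l(t)=\Pi_l\widehat U\big(4^{-l}\lfloor4^lt\rfloor\big),\qquad U_{-1}=0,\qquad z_l=U_l-U_{l-1},\qquad\widehat U=\sum_{l=0}^Jz_l .
\end{equation}
The function $z_l$ takes values in $V_l$ and is constant on each of $4^l$ cells. Its value on a cell is known when the cell begins.

The levels $l\le l_*$ are stored in full. On each level $l>l_*$ we use the construction of Section~\ref{sec:one}, denoted by $\widehat{\mathcal K}_l$, with
\begin{equation}\label{budget}
\mu_l=4^{-l},\qquad\rho_l=\Big(\frac{2^{(J-l)r}}{\delta w_l}\Big)^{1/\gamma}.
\end{equation}
Here $\delta\in(0,1]$ is a constant, and
\[
(l_*,w_l)=\begin{cases}
\big(-1,\ (J-l+1)^{-2}\big)&\text{if }\gamma>r/d,\\
\big(-1,\ (J+1)^{-1}\big)&\text{if }\gamma=r/d,\\
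\big(\lfloor Jr/(r+2\gamma)\rfloor,\ (l-l_*)^{-2}\big)&\text{if }\gamma<r/d.
\end{cases}
\]
In all cases $\sum_{l>l_*}w_l\le2$. The method is $\widehat u_h^0=P_hu_0$ and
\begin{gather}
(\partial_t^+\widehat u_h^n,v)+\mathscr A(\widehat u_h^n,v)+\mathscr B(\langle W\rangle_n,v)=(\langle f\rangle_n,v)\qquad\forall v\in V_h,\label{method}\\
W=\sum_{l\le l_*}\mathcal Kz_l+\sum_{l>l_*}\widehat{\mathcal K}_l[z_l].\label{history}
\end{gather}
Step $n$ passes a new value of $z_l$ to each level on which a cell begins at $t_{n-1}$, assembles $\langle W\rangle_n$, and solves one elliptic problem.

\section{Error and storage estimates}\label{sec:error}
\subsection{Main result}
\begin{theorem}\label{thm:upper}
Let $\sigma\in\{0,1\}$, $r=2-\sigma$, $\gamma=\nu+\frac12$ and $\varepsilon=h^r$. There are positive constants $\delta$, $h_0$ and $C$, depending only on $\Omega$, the coefficients, the mesh family, $\alpha$, $M$ and $\nu$, such that the following holds for $h\le h_0$, all $K\in\mathbb K^\nu$ and all admissible data.
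\begin{itemize}
\item[(i)] The solution of \eqref{method} satisfies
\[
\tn{u-\widehat U}_\sigma\le C\varepsilon,\qquad\max_n\|u(t_n)-\widehat u_h^n\|\le Ch .
\]
\item[(ii)] The method stores at most $S$ numbers and spends $\mathcal O(S)$ operations per step on the history, on average, where
\[
S=\begin{cases}C\varepsilon^{-p(\gamma)}&\text{if }\gamma\ne r/d,\\ C\varepsilon^{-p(\gamma)}|\log\varepsilon|^{1+1/\gamma}&\text{if }\gamma=r/d.\end{cases}
\]
In particular, the storage is $\mathcal O(m)$ and the work is $\mathcal O(mN)$ if $\nu>r/d-\frac12$.
\item[(iii)] The error and storage bounds remain valid if, after every step, the stored numbers are suitably rounded to $C|\log\varepsilon|$ bits.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:upper}}
The compression errors feed back into the snapshots, so the size of $z_l$ cannot be read off from \eqref{reg}. We bound it by a discrete regularity norm of the computed solution and control that norm together with the error.

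Define $A_h:V_h\to V_h$ and $C_h:H_0^1\to V_h$ by $(A_hw,v)=\mathscr A(w,v)$ and $\mathscr A(C_hw,v)=\mathscr B(w,v)$ for all $v\in V_h$. Then
\begin{equation}\label{Ch}
\|C_hw\|_1\le C\|w\|_1,\qquad\|C_hw\|\le C(\|w\|+h\|w\|_1).
\end{equation}
The first bound is immediate. The second follows by duality: if $\mathcal A\psi=\varphi$ with $\psi\in H_0^1$, then
\[
(C_hw,\varphi)=\mathscr B(w,R_h\psi)=\mathscr B(w,R_h\psi-\psi)+(w,\mathcal B^*\psi).
\]
By the inverse inequality, $C_h$ is uniformly bounded on $V_h$ in both norms.

\begin{lemma}\label{lem:stab}
Let $e^n\in V_h$ with $e^0=0$, and form $\bar e^n$ and the step function $E$ according to (BE) or (CN). Suppose that
\begin{equation}\label{erroreq}
\partial_t^+e^n+A_h\bar e^n+A_hC_h\langle\mathcal KE\rangle_n=A_h\langle g\rangle_n,\qquad g\in L^2(0,1;V_h).
\end{equation}
Then, for small $h$ and $\sigma=0,1$,
\[
\tn{\bar e}_\sigma+\tn E_\sigma\le C\tn g_\sigma,\qquad\max_n\|e^n\|\le C\tn g_1 .
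\]
\end{lemma}

\begin{proof}
Put $\xi^n=\langle g-C_h\mathcal KE\rangle_n$. Testing \eqref{erroreq} with $A_h^{\sigma-1}\bar e^n$ and summing gives
\begin{equation}\label{energy}
\|A_h^{(\sigma-1)/2}e^n\|^2+\Delta t\sum_{i\le n}\|A_h^{\sigma/2}\bar e^i\|^2\le\Delta t\sum_{i\le n}\|A_h^{\sigma/2}\xi^i\|^2 .
\end{equation}
This holds for every $n$. By summation by parts, the inequality between the two sums persists with the decreasing weights $\exp(-2\beta t_i)$. If $\beta\Delta t\le1$, then \eqref{young} and \eqref{Ch} imply
\[
\tn{\exp(-\beta t)\bar e}_\sigma\le C\tn g_\sigma+C\beta^{\alpha-1}\tn{\exp(-\beta t)E}_\sigma,
\]
with $C$ independent of $\beta$. The function $E$ is $\bar e$ or its delay by one step, so its weighted norm is at most that of $\bar e$. A fixed large $\beta$ lets us absorb the last term. The second assertion now follows from \eqref{energy} with $\sigma=1$.
\end{proof}

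\begin{lemma}\label{lem:details}
Let $\Lambda=\tn{A_h\widehat U}_0+\tn{\partial_t^+\widehat u_h}_0$ and $\eta=\mathcal K\widehat U-W$. With $C$ independent of $\delta$,
\[
\tn{z_l}_0\le C4^{-l}\Lambda,\qquad\tn\eta_\sigma\le C\delta h^r(1+\Lambda).
\]
\end{lemma}

\begin{proof}
Every $v\in V_h$ is the Ritz projection of $w=\mathcal A^{-1}A_hv$. Hence $\|v-w\|\le Ch^2\|A_hv\|$, and \eqref{clement} gives $\|v-\Pi_lv\|\le C4^{-l}\|A_hv\|$. Also, by the Cauchy--Schwarz inequality on each cell,
\[
\tn{\widehat U-\widehat U(4^{-l}\lfloor4^l\,\cdot\,\rfloor)}_0\le4^{-l}\tn{\partial_t^+\widehat u_h}_0 .
\]
Thus $\tn{\widehat U-U_l}_0\le C4^{-l}\Lambda$ for $l\ge0$. This also holds for $l=-1$, because $\|v\|\le C\|A_hv\|$. The first bound follows.

The error on level $l$ takes values in $V_l$. The inverse inequality, Lemma~\ref{lem:level} and \eqref{budget} give
\[
\tn\eta_\sigma\le C\sum_{l>l_*}2^{l\sigma}\rho_l^{-\gamma}4^{-l}(1+\Lambda)=C\delta h^r(1+\Lambda)\sum_{l>l_*}w_l .\qedhere
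\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(i) Let $e^n=\widehat u_h^n-P_hu(t_n)$. On $[t_{n-1},t_n)$ put $Y^+=P_hu(t_n)$ and $Y^-=P_hu(t_{n-1})$, so that $\widehat U=Y^-+E$. Since $\Delta t=h^2$, the regularity \eqref{reg} and the inverse inequality give
\begin{equation}\label{approx}
\tn{u-R_hu}_i+\tn{u-Y^\pm}_i\le Ch^{2-i}\tn u_2+Ch^{-i}\Delta t\tn{u_t}_0\le Ch^{2-i},\qquad i=0,1.
\end{equation}
Average \eqref{pde} over a step and subtract it from \eqref{method}. The result is \eqref{erroreq} with
\[
g=R_hu-Y^++C_h\mathcal K(u-Y^-)+C_h\eta .
\]
By \eqref{Ch}, \eqref{approx} and Lemma~\ref{lem:details},
\begin{equation}\label{gbound}
\tn g_\sigma\le Ch^r\big(1+\delta(1+\Lambda)\big).
\end{equation}
On $V_h$ we have $\|A_hv\|\le Ch^{-r}\|v\|_\sigma$. Lemma~\ref{lem:stab} and equation \eqref{erroreq} therefore imply
\[
\tn{A_hE}_0+\tn{\partial_t^+e}_0\le Ch^{-r}\tn g_\sigma .
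\]
Moreover $A_hR_h=P_h\mathcal A$, so $\tn{A_hY^-}_0\le\tn{\mathcal Au}_0+Ch^{-2}\tn{Y^--R_hu}_0\le C$. The difference quotients of $P_hu(t_n)$ have norm at most $\tn{u_t}_0$. Altogether,
\[
\Lambda\le C+C\delta(1+\Lambda).
\]
We fix $\delta$ with $C\delta\le\frac12$. Since $\Lambda$ is finite, we obtain $\Lambda\le C$ and $\tn g_\sigma\le Ch^r$. Lemma~\ref{lem:stab} and \eqref{approx} prove the first estimate in (i). For either value of $\sigma$ we have $\tn g_1\le Ch$. Together with $\|u(t_n)-P_hu(t_n)\|\le Ch\|u(t_n)\|_1$, this proves the second.

(ii) We now know that $\tn{z_l}_0\le C\mu_l$, so the factor $\Gamma$ in Lemma~\ref{lem:level} is bounded. Also $D+n\le C2^{ld}$ on level $l$, because $d\ge2$. The current snapshots on all levels occupy $\mathcal O(m)$ numbers. The storage is thus at most a constant times
\[
m+\sum_{l\le l_*}2^{l(d+2)}+\sum_{l_*<l\le J}w_l^{-1/\gamma}\,2^{ld+(J-l)r/\gamma}.
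\]
If $\gamma>r/d$, the last sum is dominated by its term $l=J$ and is $\mathcal O(2^{Jd})$. If $\gamma=r/d$, it equals $2^{Jd}(J+1)^{1+1/\gamma}$. If $\gamma<r/d$, it is dominated by its first term, and $(J-l_*)r/\gamma=2l_*+\mathcal O(1)$. Both sums are then $\mathcal O(2^{l_*(d+2)})=\mathcal O(\varepsilon^{-(d+2)/(r+2\gamma)})$. This proves the storage bound.

The work on the levels is bounded in the same way by Lemma~\ref{lem:level}. Applying $\Pi_l$ costs $\mathcal O(m)$ operations and happens once in $4^{J-l}$ steps. Adding the levels by successive prolongation costs $\mathcal O(m)$ operations per step.

(iii) Round to multiples of $h^\kappa$, with $\kappa$ to be chosen. The eigenvalues of $G$ are rounded down and the tolerances $\theta_b$ up. The orthonormal system formed by $Q$ and the eigenvectors of $G$ is stored as a rounded matrix. The algorithm continues with the polar factor of that matrix, which is orthonormal again. In the proof of Lemma~\ref{lem:isvd}, let the eigenvectors of the $Z_i$ move with the columns of $Q$. Then \eqref{inv} and the two trace inequalities hold exactly. For large $\kappa$ the tolerances at most double, so the rank bound persists.

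In the rest of the proof, $C$ is independent of $\kappa$. All dimensions and the number of roundings are at most $h^{-C}$. All stored numbers are at most $h^{-C}(1+\Lambda)$, or the square of this quantity for the tolerances and eigenvalues. The roundings enter the identities used above additively. Thus \eqref{gram} holds up to $h^{\kappa-C}(1+\Lambda)^2$. The stored columns and moments are perturbed by at most $h^{\kappa-C}(1+\Lambda)$, and rounding $\widehat u_h^n$ perturbs the source by at most $h^{\kappa-C}$. Hence \eqref{gbound} acquires an extra term $h^{\kappa/2-C}(1+\Lambda)$. For a fixed large $\kappa$ this is below $\delta h^r(1+\Lambda)$, and the proofs of (i) and of the storage bound go through. Finally, $\Lambda\le C$ shows that $\mathcal O(|\log h|)$ bits per number suffice.
\end{proof}

\begin{remark}\label{rem:linear}
If we omit the SVD and set $\widetilde z_I=0$, the method becomes linear. For $\nu>0$, the proof of Lemma~\ref{lem:level} then applies with $\gamma=\nu$, using $\|X\|_{\rm sp}\le\|X\|_F$ in place of Lemma~\ref{lem:isvd}. So Theorem~\ref{thm:upper}(i),(ii) hold for this linear method with $\gamma=\nu$ throughout. For $\nu=0$, keeping the full history ($l_*=J$) takes $\mathcal O(\varepsilon^{-p(0)})$ numbers.
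\end{remark}

\section{Lower bounds}\label{sec:lower}
\subsection{One-pass methods and main result}
A \emph{one-pass method} uses a time grid that is independent of the data and has steps at most $1/8$. At each grid time it holds a state, determined by $u_0$ and the source up to that time. Its later output is determined by this state and the later source. In particular, it cannot read the past source again. Work, temporary storage within a step, and tables that depend only on the equation are free. The method has \emph{accuracy} $\varepsilon$ if its output $\widetilde u$ satisfies $\tn{u-\widetilde u}_\sigma\le\varepsilon$ for all admissible data.

A method for the whole class $\mathbb K^\nu$ is \emph{uniform} if its grid is independent of $K$ and its state at time $t_n$ does not depend on $K(t,\cdot)$ for $t>t_n$. It is \emph{linear} if its state consists of linear functionals of the data. The method \eqref{method} is uniform. The method of Remark~\ref{rem:linear} is uniform and linear.

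\begin{theorem}\label{thm:lower}
Suppose that the principal symbol $\sum_{i,j}b_{ij}(x)\xi_i\xi_j$ does not vanish identically. There is $c>0$ such that the following holds for all small $\varepsilon$.
\begin{itemize}
\item[(i)] There is a bounded nonnegative convolution kernel $K\in\mathbb K^\nu$, depending on $\varepsilon$, for which every one-pass method of accuracy $\varepsilon$ needs a state of at least $c\varepsilon^{-p(\nu+1/2)}$ bits. A state that is a real vector depending continuously on the data needs at least that many components.
\item[(ii)] Every linear uniform one-pass method with accuracy $\varepsilon$ for all $K\in\mathbb K^\nu$ stores at least $c\varepsilon^{-p(\nu)}$ functionals.
\end{itemize}
\end{theorem}

For $\gamma\ne r/d$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the optimal worst-case number of bits between $c\varepsilon^{-p(\gamma)}$ and $C\varepsilon^{-p(\gamma)}|\log\varepsilon|$, whether or not the method is required to be uniform. By Remark~\ref{rem:linear}, the exponent in (ii) is also sharp.

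\subsection{Proof of Theorem \ref{thm:lower}}
We construct a large space of solutions that return to zero at $t=1/4$ and are later revived by the memory term.

\begin{lemma}\label{lem:space}
For all small $\lambda>0$ there is a space $Z\subset C_c^\infty(\Omega)$ of finite dimension at least $c\lambda^{-d}$ such that, for $v\in Z$ and one fixed sign,
\[
\|v\|_i\le C\lambda^{-i}\|v\|\ \ (i\le2),\qquad|(w,v)|\le C\lambda\|w\|_1\|v\|\ \ (w\in H^1),\qquad\pm\mathscr B(v,v)\ge c\lambda^{-2}\|v\|^2 .
\]
\end{lemma}

\begin{proof}
Choose $x_0\in\Omega$, $\xi$ and a sign with $\pm\sum b_{ij}(x_0)\xi_i\xi_j>0$. Let $\zeta(x)=\zeta_0(x)\sin(L\xi\cdot x)$, where $\zeta_0\ne0$ is smooth, even and supported in $(-\frac12,\frac12)^d$. Then $\int\zeta=0$, and $\pm\sum b_{ij}(x_0)\int\partial_i\zeta\,\partial_j\zeta>0$ for a fixed large $L$. Let $Z$ be spanned by the functions $\zeta((x-y)/\lambda)$, $y\in\lambda\mathbb Z^d$, whose cubes lie in a fixed small ball around $x_0$. Their supports are disjoint. The first estimate follows by scaling, and the second from the Poincar\'e inequality on each cube. The third follows from the continuity of $b_{ij}$, because the lower-order terms contribute only $\mathcal O(\lambda^{-1})\|v\|^2$.
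\end{proof}

Let $R$ be an integer with $1\le R\le\lambda^{-2}$, and let $\psi_j(t)=\sqrt8\sin(8\pi jt)$. These functions are orthonormal on $(0,\frac14)$ and on $(\frac34,1)$ and vanish at the endpoints. For $v=(v_1,\dots,v_R)\in Z^R$ put $|v|^2=\sum_j\|v_j\|^2$ and
\[
u_v=\lambda^2\sum_{j=1}^R\psi_jv_j,\qquad f_v=(\partial_tu_v+\mathcal Au_v)\,1_{(0,1/4)} .
\]
Then $\tn{f_v}_0\le C_1|v|$. Fix a smooth function $\omega\ge0$ that vanishes on $[0,\frac38]$ and equals $1$ on $[\frac12,1]$. Consider the kernels
\begin{equation}\label{kernels}
K(t,s)=\omega(t-s)\Big(c_0+\sum_{j=1}^Rc_j\cos\big(8\pi j(t-s)\big)\Big).
\end{equation}
They all vanish for $t\le\frac38$. The solution with $u_0=0$ and source $f_v$ therefore equals $u_v$ on $(0,\frac14)$ and vanishes on $(\frac14,\frac38)$.

\begin{lemma}\label{lem:response}
If $K$ has the form \eqref{kernels} and $|K|\le M$, this solution satisfies
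\[
\|u\|_{L^2(3/8,1;H^\sigma)}\ge c\lambda^r\Theta,\qquad\Theta^2=\sum_{j=1}^Rc_j^2\|v_j\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\phi=\sum_jc_j\psi_jv_j$. For $t\in(\frac34,1)$, orthogonality of the trigonometric system gives
\[
\int_0^{1/4}K(t,s)u(s)\dd s=\frac{\lambda^2}8\phi(t).
\]
Test \eqref{pde} with $\phi$ on $(\frac34,1)$ and integrate by parts in time:
\[
\frac{\lambda^2}8\sum_{j=1}^Rc_j^2\mathscr B(v_j,v_j)=\int_{3/4}^1\Big[(u,\phi_t)-\mathscr A(u,\phi)-\mathscr B\Big(\int_{3/8}^tK(t,s)u(s)\dd s,\phi\Big)\Big]\dd t .
\]
By Lemma~\ref{lem:space}, the left side has modulus at least $c\Theta^2$. Let $\Xi$ denote the norm of $u$ in the statement. The first term on the right is at most $C\lambda^\sigma R\,\Theta\,\Xi\le C\lambda^{-r}\Theta\,\Xi$. In the other two terms we move all derivatives onto $\phi$ if $\sigma=0$. They are at most $C\|\phi\|_{L^2(3/4,1;H^r)}\,\Xi\le C\lambda^{-r}\Theta\,\Xi$. The claim follows.
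\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_*\in[\frac14,\frac38]$ be a grid time, and put $n=R\dim Z$. Two admissible sources of the form $f_v$ that lead to the same state at $t_*$ give the same later output. Their solutions then differ by at most $2\varepsilon$ in $L^2(\frac38,1;H^\sigma)$.

(i) By the Rudin--Shapiro theorem \cite{Rudin}, there are signs $\epsilon_j$ with $|\sum_{j\le R}\epsilon_je^{{\rm i}jx}|\le5\sqrt R$ for all real $x$ and all $R$. Choose
\[
c_j=c'\epsilon_jR^{-\nu-1/2},\qquad c_0=5c'R^{-\nu}.
\]
Then $K\ge0$, and Bernstein's inequality gives $|\partial_s^iK|\le Cc'R^{i-\nu}$ for $0\le i\le q+1$. Hence
\[
|\partial_s^qK(t,s)-\partial_s^qK(t,s')|\le Cc'R^{q-\nu}\min\{1,R|s-s'|\}\le Cc'|s-s'|^{\nu-q}.
\]
For a small constant $c'$ we thus have $K\in\mathbb K^\nu$ and $|K|\le M$. On the $n$-dimensional space $F=\{f_v\}$, Lemma~\ref{lem:response} gives
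\[
\|u\|_{L^2(3/8,1;H^\sigma)}\ge c\lambda^rR^{-\gamma}\tn f_0 .
\]
Suppose that
\begin{equation}\label{choice}
\lambda^rR^{-\gamma}\ge C_2\varepsilon
\end{equation}
with a sufficiently large constant $C_2$. Then two points of the unit ball of $F$ at distance at least $\frac12$ lead to different states. By comparison of volumes, the ball contains $2^n$ points with these mutual distances, so $n$ bits are necessary. By the Borsuk--Ulam theorem, a continuous state with fewer than $n$ components would agree at two antipodal points of the unit sphere, which is impossible as well.

We can satisfy \eqref{choice} with $R=1$ and $\lambda\simeq\varepsilon^{1/r}$, which gives $n\ge c\varepsilon^{-d/r}$. We can also take $R=\lfloor\lambda^{-2}\rfloor$ and $\lambda\simeq\varepsilon^{1/(r+2\gamma)}$, which gives $n\ge c\varepsilon^{-(d+2)/(r+2\gamma)}$. This proves (i).

(ii) By uniformity, the state at $t_*$ is the same linear function of $v$ for all kernels \eqref{kernels} in $\mathbb K^\nu$. Suppose it has at most $n/2$ components. Let $P$ be the orthogonal projection of $Z^R$ onto its null space, so that $\operatorname{tr}P\ge n/2$. Take an orthonormal basis of $Z^R$ whose elements each have only one nonzero component. Some basis element $y$ satisfies $(Py,y)\ge\frac12$. Then $v=Py$ has $|v|\le1$ and $\|v_j\|\ge\frac12$ for some $j$.

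Only now do we choose the kernel. Take $c_0=c_j=c'R^{-\nu}$ and all other coefficients zero. As before, $K\in\mathbb K^\nu$ and $|K|\le M$. The admissible sources $f_v/C_1$ and $0$ have the same state, so Lemma~\ref{lem:response} gives $2\varepsilon\ge c\lambda^rR^{-\nu}$. This contradicts \eqref{choice} with $\nu$ in place of $\gamma$, for large $C_2$. Under that condition the state must have more than $n/2$ components. The two choices of $R$ and $\lambda$ above, with $\nu$ in place of $\gamma$, complete the proof.
\end{proof}

\begin{remark}\label{rem:rank}
The same solutions show that the low-rank assumption fails for admissible data. Take $R=\lfloor c\lambda^{-2}\rfloor\le\dim Z$ and orthogonal $v_j$ with $\|v_j\|=C_1^{-1}R^{-1/2}$. As an operator from $L^2(0,\frac14)$ to $L^2(\Omega)$, the trajectory has $R$ singular values of order $\lambda^3$. With $\lambda\simeq h^{2/3}$, its numerical rank at tolerance $h^2$ is at least $ch^{-4/3}$.
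\end{remark}

\section{Smooth solution case}\label{sec:CN}
For smooth solutions one prefers the scheme (CN), with linear elements and $\Delta t=h$ as in the first experiment of \cite{CZZ}. Here no subsampling in time is needed. Let $\gamma>2/d$ and fix $\beta\in(2/\gamma,d)$. Form $\widehat U$ as in (CN), put $\Pi_{-1}=0$, and use
\[
z_l=(\Pi_l-\Pi_{l-1})\widehat U,\qquad l_*=\lfloor J/2\rfloor,\qquad\mu_l=4^{-l},\qquad\rho_l=\delta^{-1/\gamma}2^{\beta(J-l)},
\]
with $N$ cells on every level. The compressed scheme is \eqref{scheme} with $\mathcal KU$ replaced by $W$ from \eqref{history}. The current cell is treated exactly on every level, so the system matrix is that of \eqref{scheme}. It is invertible for small $h$, since the weight of the current cell is $\mathcal O(\Delta t^{1-\alpha})$. Let $\bar u$ be the step function with values $\frac12(u(t_n)+u(t_{n-1}))$.

\begin{theorem}\label{thm:CN}
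Let $K\in\mathbb K^\nu$ with $\nu>2/d-\frac12$. Suppose that the exact solution and the full-history solution of (CN) satisfy
\begin{equation}\label{baseline}
\tn{\bar u}_2+h^{-2}\tn{U-\bar u}_0\le C_0 .
\end{equation}
Then, for a fixed small $\delta$ and all small $h$, the compressed scheme satisfies $\tn{\widehat U-\bar u}_0\le Ch^2$. It stores $\mathcal O(m)$ numbers and spends $\mathcal O(mN)$ operations on the history. The constants may depend on $C_0$.

Condition \eqref{baseline} holds if $u\in H^2(0,1;H^2(\Omega))$ and $K$ is bounded and uniformly Lipschitz in $s$. This includes all convolution kernels in $H^2(0,1)$.
\end{theorem}

\begin{proof}
The difference $e^n=\widehat u_h^n-u_h^n$ satisfies \eqref{erroreq} with $E=\widehat U-U$ and $g=C_h\eta$, where $\eta=\mathcal K\widehat U-W$. By \eqref{clement} and \eqref{baseline}, $\tn{z_l}_0\le C(4^{-l}+\tn E_0)$. Lemmas~\ref{lem:stab} and~\ref{lem:level}, with $\beta\gamma>2$, give
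\[
\tn E_0\le C\delta\sum_{l\le J}2^{-\beta\gamma(J-l)}\big(4^{-l}+\tn E_0\big)\le C\delta\big(h^2+\tn E_0\big).
\]
For small $\delta$ we obtain $\tn E_0\le Ch^2$. This proves the error bound and shows that $\tn{z_l}_0\le C\mu_l$.

The levels $l\le l_*$ occupy at most $CN2^{Jd/2}\le Cm$ numbers. On the other levels $N=2^J\le2^{ld}$, so they occupy at most $C\sum_l2^{ld+\beta(J-l)}\le Cm$ numbers. The local moments that define the $\Pi_l\widehat U$ are obtained for all $l$ in one sweep from fine to coarse elements, with $\mathcal O(m)$ operations. The work bound then follows from Lemma~\ref{lem:level}.

For the last assertion, let $u^\circ$ be the step function with values $\langle u\rangle_n$. The sequence $u_h^n-P_hu(t_n)$ satisfies \eqref{erroreq} with
\[
g=R_hu^\circ-P_h\bar u+C_h\mathcal K\big[(u-u^\circ)+(u^\circ-\bar u)+(\bar u-P_h\bar u)\big].
\]
The error of the trapezoidal rule gives $\tn{u^\circ-\bar u}_2\le C\Delta t^2$. The function $u-u^\circ$ is $\mathcal O(\Delta t)$ in $H^1(\Omega)$, uniformly in time, and has mean zero on each step. We use the Lipschitz bound for $K$ on complete steps and its boundedness on the incomplete one, and obtain $\tn{\mathcal K(u-u^\circ)}_1\le C\Delta t^2$. By \eqref{Ch}, $\tn g_0\le Ch^2$, and Lemma~\ref{lem:stab} yields \eqref{baseline}.
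\end{proof}

\section{Conclusion}
For the linear model \eqref{pde} with $L^2$ sources and kernels in $\mathbb K^\nu$, a multilevel incremental SVD compresses the history without any assumption on the rank. When the memory operator is of second order, it attains the optimal worst-case storage exponent among all one-pass methods. For $\nu<r/d$ its exponent is strictly smaller than that of every linear uniform method.

The results concern the modified algorithm of Sections~\ref{sec:isvd} and~\ref{sec:method}, not the single-grid algorithm of \cite{CZZ}. They are asymptotic, and we report no computations. The exact logarithmic factors, the optimal storage for errors measured pointwise in time, and nonlinear models such as the Oldroyd equations of \cite{CZZ2} are left open.

\end{document}
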